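\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SER}{\mathrm{SER}}

\begin{document}

\title{The optimal signal distribution for approximate message passing decoding of superposition codes with large sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbier and Krzakala asked which signal distribution is best for the approximate message passing (AMP) decoder of superposition codes. We answer this question asymptotically in the section size $B$. The setting is an i.i.d.\ Gaussian dictionary, independent sections, a fixed signal to noise ratio, and Bayesian AMP at infinite block length. Each section may use any constellation of $B$ equiprobable points, in any dimension. We prove that 1) the smallest section error rate at a rate below capacity is $B^{-E+o(1)}$ with an explicit $E$, attained by ordinary one-hot sections with an explicit power allocation, 2) the smallest gap to capacity at section error rate $1/\log B$ is $(1+o(1))\log\log B/(2\log B)$ nats, and 3) with arbitrary symbol probabilities and an ideal outer code decoded after AMP, the smallest gap is of order $1/\log K$, where $K$ is the number of constellation points per channel use. The method also shows that, asymptotically, no code with $B$ words has a steeper waterfall on the Gaussian channel than the orthogonal code.
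\end{abstract}

\vspace{0.3cm}
The sparse superposition codes of Barron and Joseph \cite{JB12,JB14} send a message over the Gaussian channel by multiplying a random dictionary with a signal made of many independent sections. In the standard form each section is \emph{one-hot}: exactly one of its $B$ entries is nonzero. Barbier and Krzakala \cite{BK14} introduced an Approximate Message Passing (AMP) decoder for these codes. They found that, when all nonzero entries are equal, its threshold moves away from the capacity $C$ as $B$ grows. They left open the problem of finding the signal distribution for which AMP performs best.

The work that followed has produced good distributions. An exponential power allocation reaches capacity as $B\to\infty$ \cite{RGV17,BK17}, with a proven gap of order $\sqrt{\log\log B/\log B}$ \cite{RV19}. For the earlier successive decoder, Joseph and Barron obtained a gap of order $\log\log B/\log B$ by flattening the tail of the allocation (see the accounts in \cite{RV19,VTB19}, and \cite{BC12} for soft decisions). Flattened allocations have been tuned numerically for AMP \cite{RGV17,GV18}, allocations have been computed by linear programming \cite{FJC21}, and other section alphabets have been proposed \cite{HV21}. We know of no matching converse, even for power allocation alone. In particular, these results do not exclude that a better constellation of $B$ points brings AMP polynomially close to capacity.

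Here we exclude it, and we determine the optimum over all constellations to leading order for large $B$. All the results on AMP concern its density evolution, for independent sections and an i.i.d.\ Gaussian dictionary without spatial coupling. The starting point is the known area property \cite{BN07,LLMP21}: to approach capacity, the mean square error of the signal must follow a prescribed curve, and this curve has two corners. Our contribution is to bound how sharply a finite constellation can turn a corner, whatever its dimension, energy and geometry.

Sec.~\ref{sec:codes} defines the codes and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:single} studies one section in Gaussian noise. The converse is deduced in Sec.~\ref{sec:converse} and matched by a power allocation in Sec.~\ref{sec:alloc}. Sec.~\ref{sec:outer} treats outer codes.

\section{Superposition codes with general signals}
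\label{sec:codes}

Logarithms are natural and rates are in nats. The letter $Z$ denotes a standard Gaussian vector, and $\varphi,\Phi$ are the standard normal density and distribution function. The channel output is
\[
Y=FX+\xi\in\mathbb R^M ,
\]
where $\xi$ is standard Gaussian and $F$ has i.i.d.\ $\mathcal N(0,1/M)$ entries. The signal to noise ratio $P>0$ is fixed, and $C=\frac12\log(1+P)$.

A \emph{design} is a finite list of section types $\theta$. Each type has a density $\mu_\theta>0$, a random symbol $S_\theta$ in a finite alphabet, and a constellation, that is, a map $x_\theta$ from this alphabet to some $\mathbb R^{d_\theta}$. The signal $X$ consists of independent sections, of which $\lfloor\mu_\theta M\rfloor$ are distributed as $X_\theta=x_\theta(S_\theta)$. The power constraint is
\[
\sum_\theta\mu_\theta\,\EE|X_\theta|^2\le P .
\]
A design is \emph{$B$-ary} if every $S_\theta$ is uniform on $B$ values. Its rate is then $R=\sum_\theta\mu_\theta\log B$. This class contains all power allocations with finitely many levels, signed and modulated sections, and sections that are themselves arbitrary codes with $B$ words.

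Let $\eta_u$ be the posterior mean of a section observed in Gaussian noise of variance $u$, and put
\[
\Psi(u)=\sum_\theta\mu_\theta\,\EE\big|X_\theta-\eta_u(X_\theta+\sqrt u Z)\big|^2 .
\]
Starting from $\hat X^0=0$, $r^0=Y$ and $u_0=1+\sum_\theta\mu_\theta\EE|X_\theta|^2$, the AMP decoder computes
\begin{align*}
\hat X^{t+1}&=\eta_{u_t}(\hat X^t+F^{\mathsf T}r^t),\qquad u_{t+1}=1+\Psi(u_t),\\
r^{t+1}&=Y-F\hat X^{t+1}+\Psi(u_t)\,r^t/u_t ,
\end{align*}
with $\eta_{u_t}$ applied section by section. These denoisers are Lipschitz, so density evolution holds \cite{BMN20}. For fixed $t$ and $M\to\infty$, the empirical joint law of the type-$\theta$ sections of $X$ and of $\hat X^t+F^{\mathsf T}r^t$ converges in probability to the law of $(X_\theta,X_\theta+\sqrt{u_t}Z)$.

The sequence $u_t$ decreases to the largest solution $u_*\ge1$ of $u=1+\Psi(u)$. Therefore
\begin{equation}\label{eq:tunnel}
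\Psi(u)\le\min\{u-1,P\}\quad\text{for all }u\ge u_* .
\end{equation}
Performance is always measured at $u_*$, that is, in the limit $M\to\infty$ followed by $t\to\infty$. The information per channel use at noise level $u$ is
\[
I(u)=\sum_\theta\mu_\theta\, I(S_\theta;X_\theta+\sqrt uZ).
\]

For a $B$-ary design, draw a type with probability proportional to $\mu_\theta$. Let $p(u)$ be the minimal probability of error for $S_\theta$ given $\theta$ and $X_\theta+\sqrt uZ$, and let $H(u)$ be the corresponding conditional entropy. Both are nondecreasing in $u$, and
\begin{equation}\label{eq:IH}
I(u)=R\,\big(1-H(u)/\log B\big).
\end{equation}
The section error rate of AMP is $\SER=p(u_*)$.

\section{Optimal performance of AMP}
\label{sec:results}

For $T\ge1$ define
\begin{align*}
\cR(T)&=\frac12\int_T^\infty\frac{\min\{v-1,P\}}{v^2}\,dv\\
&=\begin{cases}C-\frac12\big(\log T-1+\frac1T\big),&T\le1+P,\\[2pt] P/(2T),&T\ge1+P,\end{cases}\\[4pt]
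E(T)&=\begin{cases}(\sqrt T-1)^2,&T\le4,\\ T/2-1,&T\ge4.\end{cases}
\end{align*}
The function $\cR$ decreases from $C$ to $0$. The function $E$ is the classical error exponent of orthogonal signals \cite{Gal68}, and it is convex and increasing. Let $R^*(B,\epsilon)$ be the supremum of the rates of all $B$-ary designs with $\SER\le\epsilon$.

\begin{theorem}\label{th:main}
Fix $P>0$. Let $0<\epsilon_B\le1/\log B$ be such that
\[
\alpha_B=\frac{\log(1/\epsilon_B)-\frac12\log\log B}{\log B}
\]
is bounded, and define $T_B$ by $E(T_B)=\alpha_B$. Then, as $B\to\infty$,
\[
C-R^*(B,\epsilon_B)=(1+o(1))\,\big(C-\cR(T_B)\big).
\]
This gap is attained by one-hot sections with the power allocation (\ref{eq:alloc}), rounded to finitely many levels.
\end{theorem}

Two cases are worth writing out. First fix $0<R<C$ and let $\cR(T_R)=R$. Taking $\epsilon_B=B^{-\alpha}$ with $\alpha$ on either side of $E(T_R)$ shows that the infimum of the $\SER$ over $B$-ary designs of rate at least $R$ is
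\[
B^{-E(T_R)+o(1)} .
\]
The value $\cR(1+P)=P/(2+2P)$ is the large-$B$ threshold found in \cite{BK14} for equal powers. Below this rate the allocation (\ref{eq:alloc}) is flat, so the signal used in \cite{BK14} has the best exponent among all constellations.

Second, if $\alpha_B\to0$ then $T_B-1\sim2\sqrt{\alpha_B}$ and $C-\cR(T_B)\sim\alpha_B$. In particular
\[
C-R^*\Big(B,\frac1{\log B}\Big)=(1+o(1))\,\frac{\log\log B}{2\log B}.
\]

One may also tolerate a larger $\SER$ and remove the errors by an outer code, decoded after AMP has stopped. We credit an ideal outer code with the full information $I(u_*)$ of the decoupled channels. We now allow arbitrary alphabets and symbol probabilities. A two-point law with a rare symbol can imitate a large section, so the relevant size is the number of constellation points per channel use,
\[
\sum_\theta\mu_\theta\cdot(\text{alphabet size of }S_\theta).
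\]
We call it the \emph{table size}. It counts the terms in a direct evaluation of the denoiser. Let $\Delta^*(K)$ be the infimum of $C-I(u_*)$ over all designs of table size at most $K$.

\begin{theorem}\label{th:outer}
There is an absolute constant $c>0$ such that, for every $P>0$ and all $K\ge K_0(P)$,
\[
\frac{c}{\log K}\le\Delta^*(K)\le\frac{0.9}{\log K}.
\]
The upper bound is met by one-hot sections.
\end{theorem}

A small gap $\Delta$ thus requires a table of size $e^{c/\Delta}$, whatever the constellations.

We shall use the area property in the following form. By the I-MMSE relation \cite{GSV05},
\begin{equation}\label{eq:area}
I(u)=\frac12\int_u^\infty\frac{\Psi(v)}{v^2}\,dv .
\end{equation}
Together with (\ref{eq:tunnel}), this shows that
\begin{equation}\label{eq:deficit}
\cR-I\ \text{is nonnegative and nonincreasing on }[u_*,\infty).
\end{equation}
For a $B$-ary design and every $u\ge1$ it follows that
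\begin{gather}
R\Big(1-\frac{\max\{H(u),H(u_*)\}}{\log B}\Big)\le\cR(u),\label{eq:ratebound}\\
H(u)\le H(u_*)+\frac{(u-1)^2\log B}{4R}.\label{eq:Hbound}
\end{gather}
For (\ref{eq:ratebound}), apply (\ref{eq:IH}) and (\ref{eq:deficit}) at $\max\{u,u_*\}$. For (\ref{eq:Hbound}) with $u>u_*$, integrate $\Psi(v)\le v-1$ from $u_*$ to $u$ in (\ref{eq:area}).

\section{Analysis of a single section}
\label{sec:single}

In view of (\ref{eq:ratebound}), we must show that a section which is very reliable at noise level $1$ is already almost decoded at a higher level. The usual change of measure between two noise levels has a cost governed by the energy or the dimension of the constellation, and we control neither. We avoid this by subtracting the running posterior mean, as is done for channels with feedback \cite{KZZ71}. The energy that remains is at most about $2\log B$.

Fix a $B$-ary design and a reference noise level $u$. Draw a type $\theta$ and a uniform symbol $S$, and write $x_s=x_\theta(s)/\sqrt u$. Observe
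\[
y_t=t\,x_S+W_t,\qquad t\ge0,
\]
where $W$ is a standard Brownian motion. The observation up to time $t$ is equivalent to the channel of noise level $u/t$. Let $\pi_t$ be the posterior of $S$ and $\hat x_t=\sum_s\pi_t(s)x_s$. Define
\begin{gather*}
\ell_t=-\log\pi_t(S),\qquad A_t=\int_0^t|x_S-\hat x_r|^2\,dr,\\
J_t=\int_0^t\langle x_S-\hat x_r,dW_r\rangle .
\end{gather*}
Then $\EE\ell_t=H(u/t)$. Since $\pi_t(s)\propto\exp(\langle x_s,y_t\rangle-t|x_s|^2/2)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\ell_t=\log B-J_t-A_t/2 .
\end{equation}

We write $y$ for the type together with the path on $[0,1]$. The posterior of $S$ given $y$ is $\pi_1$, and by (\ref{eq:ito}) both $A_1$ and $J_1$ are functions of $(S,y)$. Any probability vector $q$ computed from $y$ satisfies $\EE[q(S)/\pi_1(S)]=1$, and hence
\begin{equation}\label{eq:compare}
\EE\big(\ell_1+\log q(S)\big)_+\le1 .
\end{equation}
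For $h>-1$ let $\PP_h$ have density $\exp(hJ_1-h^2A_1/2)$ with respect to $\PP$, with expectation $\EE_h$, and put
\[
y^h=y_1+h\int_0^1\hat x_t\,dt .
\]

\begin{lemma}\label{lem:tilt}
(i) The vector $y^h$ is a function of $y$. Under $\PP_h$ the pair $(\theta,S)$ keeps its law, and $y^h=(1+h)x_S+Z$ with $Z$ independent of $(\theta,S)$.

(ii) Let $0<\kappa\le1$, $\bar A=2(1+\kappa)\log B$ and $\Omega=\{A_1\le\bar A\}$. Then $\PP(\Omega^c)\le B^{-\kappa^2/8}$.
\end{lemma}

\begin{IEEEproof}
Condition on $(\theta,S)$. The integrand of $J$ is bounded, so by Girsanov's theorem $W^h_t=W_t-h\int_0^t(x_S-\hat x_r)dr$ is a Brownian motion on $[0,1]$ under $\PP_h$. Since $y^h=(1+h)x_S+W_1^h$, this proves (i).

As $\ell_1\ge0$, (\ref{eq:ito}) gives $-J_1\ge A_1/2-\log B$. So for $\zeta\in(0,1)$,
\[
1=\EE\, e^{-\zeta J_1-\zeta^2A_1/2}\ge B^{-\zeta}\,\EE\, e^{\zeta(1-\zeta)A_1/2}.
\]
Markov's inequality with $\zeta=\kappa/(2+2\kappa)$ yields $\PP(\Omega^c)\le B^{-\kappa^2/(4+4\kappa)}$.
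\end{IEEEproof}

Thus any decoder built for the noise level $u/(1+h)^2$ can be run on $y^h$, and under $\PP_h$ it has its nominal performance. A first consequence is a general bound on the waterfall of a code. It goes in the opposite direction to the sharp threshold theorem of Tillich and Z\'emor \cite{TZ04}.

\begin{theorem}\label{th:waterfall}
For any $B$ equiprobable points in any dimension, any $0<u'<u$ and any $0<\kappa\le1$, the minimal error probabilities satisfy
\[
p(u)\le\Phi\Big(\Phi^{-1}(p(u'))+h\sqrt{2(1+\kappa)\log B}\Big)+B^{-\kappa^2/8},
\]
where $h=\sqrt{u/u'}-1$.
\end{theorem}

\begin{IEEEproof}
Let $\cF$ be the event that the optimal decoder for level $u'$ fails when run on $y^h$. Then $\PP(\cF)\ge p(u)$ and $\PP_h(\cF)=p(u')$. Let $\sigma$ be the minimum of $1$ and $\inf\{t:A_t>\bar A\}$. Put $\tilde J=J_\sigma+(\bar A-A_\sigma)^{1/2}g$, with $g$ an independent standard normal variable.

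For every real $\zeta$ we have $\EE e^{\zeta\tilde J-\zeta^2\bar A/2}=1$, so $\tilde J\sim\mathcal N(0,\bar A)$. On $\Omega$ we have $\sigma=1$. Averaging over $g$ and then using the Neyman--Pearson lemma,
\begin{align*}
p(u')&\ge\EE\big[\II(\cF\cap\Omega)\,e^{h\tilde J-h^2\bar A/2}\big]\\
&\ge\Phi\big(\Phi^{-1}(\PP(\cF\cap\Omega))-h\sqrt{\bar A}\big).
\end{align*}
Lemma~\ref{lem:tilt}(ii) completes the proof.
\end{IEEEproof}

By (\ref{eq:pclt}) below, orthogonal signals meet this bound between any two fixed error probabilities, as $B\to\infty$ and then $\kappa\to0$.

Theorem~\ref{th:main} needs two refinements for small error probabilities. The first adapts the straight-line argument of Shannon, Gallager and Berlekamp \cite{SGB67}.

\begin{lemma}\label{lem:large}
Fix $T>1$ and $\beta>0$. Every sequence of $B$-ary designs with $H(T)\ge\beta\log B$ has $p(1)\ge B^{-E(T)-o(1)}$.
\end{lemma}

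\begin{IEEEproof}
Take the reference level $u=T$ and fix $\kappa\in(0,1]$. Put $h=\min\{\sqrt T,2\}-1$ and $T'=T-(1+h)^2$, so that $E(T)=h^2+T'/2$. The channel of noise level $1$ is equivalent to two independent observations of $x_S$, with amplitudes $1+h$ and $\sqrt{T'}$. Feed its optimal decoder with $y^h$ and $\sqrt{T'}x_s+Z'$, and let $\varepsilon(s,y)$ be the probability over $Z'$ that the output is not $s$. Then
\begin{equation}\label{eq:ptilt}
p(1)=\EE\big[e^{hJ_1-h^2A_1/2}\,\varepsilon(S,y)\big].
\end{equation}
For $s\ne s'$, the optimal test between two Gaussian laws gives
\begin{equation}\label{eq:pair}
\varepsilon(s,y)+\varepsilon(s',y)\ge2\Phi\big(-\sqrt{T'}\,|x_s-x_{s'}|/2\big).
\end{equation}

Let $\cG(y)$ be the set of values of $S$ for which
\[
A_1\le\bar A,\qquad J_1\ge-\kappa\log B,\qquad \ell_1\ge\tfrac\beta2\log B .
\]
The first two conditions hold with probability $1-o(1)$, by Lemma~\ref{lem:tilt} and because $\EE J_1^2=\EE A_1\le2\log B$. By (\ref{eq:compare}) with $q$ uniform, $\EE(\ell_1-\log B)_+\le1$. As $\EE\ell_1\ge\beta\log B$, the third condition has probability at least $\beta/2-o(1)$. Hence, for large $B$, we have $\pi_1(\cG(y))\ge\beta/5$ with probability at least $\beta/5$.

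Fix such a $y$ and draw $s,s'$ independently from $\pi_1$ conditioned on $\cG(y)$. They coincide with probability at most $5B^{-\beta/2}/\beta$. By Jensen's inequality, every $x_s$ with $s\in\cG(y)$ is within distance $\sqrt{\bar A}$ of the point $\int_0^1\hat x_t\,dt$. So the mean of $|x_s-x_{s'}|^2$ is at most $2\bar A$. By Markov's inequality, with probability at least $\kappa/(1+\kappa)-o(1)$ we have $s\ne s'$ and
\[
|x_s-x_{s'}|^2\le4(1+\kappa)^2\log B .
\]
By (\ref{eq:pair}), the mean of $\varepsilon(s,y)$ is at least $B^{-(1+\kappa)^2T'/2-o(1)}$.

On $\cG(y)$ the density in (\ref{eq:ptilt}) is at least $B^{-h^2-2\kappa}$. Thus $p(1)\ge B^{-h^2-2\kappa-(1+\kappa)^2T'/2-o(1)}$, and $\kappa$ is arbitrary.
\end{IEEEproof}

Close to capacity only a small fraction of the sections is near its threshold. To account for this we interpolate between three noise levels.

\begin{lemma}\label{lem:three}
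Let $0<\delta\le\frac1{10}$, $0<\kappa\le1$, $\vartheta=\kappa/(1+\kappa)$ and $\tau=4\delta\log B$. Every $B$-ary design satisfies
\begin{align*}
H(1+\delta)\le{}&2+H(1)+\sqrt{2H(1+\delta)}+\tau B^{-\kappa^2/8}\\
&+\Big(\tau\,p(1)\,B^{(1+\kappa)^2\delta^2/4}\Big)^{\vartheta}H(1+3\delta)^{1-\vartheta}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Take the reference level $u=1+\delta$ and write $H(u)=\EE(\ell_1-\tau)_++\EE\min\{\ell_1,\tau\}$.

\emph{Large values of $\ell_1$.} By (\ref{eq:ito}),
\begin{align*}
(\ell_1-\tau)_+\le{}&\ell_u+|J_u-J_1|\\
&+\frac12\int_1^u\big(|x_S-\hat x_t|^2-8\log B\big)_+dt .
\end{align*}
Here $\EE\ell_u=H(1)$ and $\EE(J_u-J_1)^2=\EE(A_u-A_1)\le2H(u)$. For the integral, let $t\ge1$ and $d=|x_s-x_{s'}|$. From $\pi_t(s')\le\sqrt{\pi_t(s')/\pi_t(s)}$ we get $\EE[\pi_t(s')\mid\theta,S=s]\le e^{-d^2/8}$. Moreover $(d^2-8\log B)_+e^{-d^2/8}\le3/B$. By Jensen's inequality and a sum over $s'$, the integrand has mean at most $3$. So
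\begin{equation}\label{eq:bigpart}
\EE(\ell_1-\tau)_+\le H(1)+\sqrt{2H(u)}+3\delta/2 .
\end{equation}

\emph{Small values of $\ell_1$.} Let $h=\sqrt u-1\le\delta/2$. Let $\hat s$ be the output of the optimal decoder for level $1$, run on $y^h$. Let $\pi'$ be the posterior rule for the level $u/(1-\kappa h)^2\le1+3\delta$, evaluated at $y^{-\kappa h}$. Put
\[
f=\II(\hat s\ne S)\,\min\{-\log\pi'(S),\tau\}.
\]
Apply (\ref{eq:compare}) to the average of $\pi'$ and the point mass at $\hat s$. This gives
\begin{equation}\label{eq:smallpart}
\EE\min\{\ell_1,\tau\}\le1+\log2+\EE f .
\end{equation}
By Lemma~\ref{lem:tilt} we have $\EE_hf\le\tau p(1)$, $\EE_{-\kappa h}f\le H(1+3\delta)$ and $\EE[f;\Omega^c]\le\tau B^{-\kappa^2/8}$. Since $\vartheta=(1-\vartheta)\kappa$, H\"older's inequality gives
\begin{align*}
\EE[f;\Omega]&\le\EE[fe^{hJ_1};\Omega]^{\vartheta}\;\EE[fe^{-\kappa hJ_1};\Omega]^{1-\vartheta}\\
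&\le\big(e^{(1+\kappa)h^2\bar A/2}\,\EE_hf\big)^{\vartheta}\,(\EE_{-\kappa h}f)^{1-\vartheta}.
\end{align*}
The exponential is at most $B^{(1+\kappa)^2\delta^2/4}$. Add (\ref{eq:bigpart}) and (\ref{eq:smallpart}), and note that $1+\log2+3\delta/2\le2$.
\end{IEEEproof}

\section{Asymptotic limits of AMP}
\label{sec:converse}

We prove the converse part of Theorem~\ref{th:main}. Passing to subsequences, we may assume that $\alpha_B\to\alpha\ge0$. Consider any $B$-ary designs with $\SER\le\epsilon_B$. Then $p(1)\le\epsilon_B$, and by Fano's inequality
\[
H(1)\le H(u_*)\le\log2+\epsilon_B\log B\le2 .
\]

Suppose that $\alpha>0$, and take $T>1$ with $E(T)<\alpha$. Lemma~\ref{lem:large} forces $H(T)=o(\log B)$, and (\ref{eq:ratebound}) gives $R\le\cR(T)+o(1)$. Letting $E(T)$ increase to $\alpha$ proves the claim.

Suppose that $\alpha=0$. We may assume $R\ge C/2$. Put $g_B=\alpha_B\log B$, so that
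\begin{equation}\label{eq:gB}
\epsilon_B\sqrt{\log B}=e^{-g_B},\qquad g_B\ge\tfrac12\log\log B\to\infty .
\end{equation}
Fix $\kappa\in(0,1]$ and apply Lemma~\ref{lem:three} with $\delta=2\sqrt{\alpha_B}/(1+\kappa)^2$. We have $\tau\le8\sqrt{g_B\log B}$, and so
\[
\tau\,p(1)\,B^{(1+\kappa)^2\delta^2/4}\le8\sqrt{g_B}\,\exp\Big(-g_B+\frac{g_B}{(1+\kappa)^2}\Big).
\]
On the other hand $H(1+3\delta)=O(g_B)$ by (\ref{eq:Hbound}). The last two terms of the lemma therefore tend to zero. What remains is $H(1+\delta)\le4+o(1)+\sqrt{2H(1+\delta)}$, whence $H(1+\delta)\le9$ for large $B$. Now (\ref{eq:ratebound}) yields
\begin{align*}
C-R&\ge C-\cR(1+\delta)-O(1/\log B)\\
&=(1+o(1))\,\alpha_B/(1+\kappa)^4 .
\end{align*}
Since $\kappa$ is arbitrary, the converse is proved.

\section{The optimal power allocation}
\label{sec:alloc}

Put $w=\sqrt{2/\log B}$. Let $e_S$ be a uniformly chosen basis vector of $\mathbb R^B$, observed as $\sqrt{2\lambda\log B}\,e_S+Z$. Let $\psi(\lambda)$ be its minimal mean square error and $p_B(\lambda)$ its minimal error probability. The function $\psi\le1$ is decreasing, and $\int_0^\infty\psi=1$ by the I-MMSE relation. So there is a random variable $\Gamma\ge0$ with
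\[
\psi(\lambda)=\PP(\Gamma>\lambda),\qquad\EE\Gamma=1 .
\]
We write $\Gamma=1+wG$.

\begin{lemma}\label{lem:onehot}
We have $p_B\le\psi$, and $\psi(\lambda)\le2B^{-E(\lambda)}$ for $\lambda\ge1$. For large $B$ and all $z\ge1$,
\[
\PP(G>z)\le2e^{-2z/9},\qquad\PP(G\le-z)\le e^{-(z-1)^2/4}.
\]
Moreover $G$ converges in law to $\mathcal N(0,1)$ as $B\to\infty$.
\end{lemma}

\begin{IEEEproof}
If $\pi$ is the posterior, then $\psi=1-\EE|\pi|^2$ and $p_B=1-\EE\max_s\pi(s)$. Hence $p_B\le\psi\le2p_B$. With $b=\sqrt{2\log B}=2/w$,
\[
p_B(\lambda)=\PP\big(\max_{j\ge2}Z_j-Z_1>b\sqrt\lambda\big).
\]
Following Gallager \cite{Gal68}, bound the indicator of this event by $\big(\sum_{j\ge2}e^{\zeta(Z_j-Z_1-b\sqrt\lambda)}\big)^\rho$, with $\rho\in[0,1]$ and $\zeta=b\sqrt\lambda/(1+\rho)$. Jensen's inequality given $Z_1$ yields $p_B\le B^{\rho-\lambda\rho/(1+\rho)}$, and the best $\rho$ gives $B^{-E(\lambda)}$. The upper tail of $G$ follows, since $E(1+zw)\log B\ge\min\{2z^2/9,\,2z/(3w)\}$.

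The variable $\max_{j\ge2}Z_j-Z_1$ is a $\sqrt2$-Lipschitz function of $Z$, with mean at least $b-1$ for large $B$. Also $b\sqrt{1-zw}\le b-z$ when $zw\le1$. Gaussian concentration and $1-\psi\le1-p_B$ give the lower tail.

Finally $\max_{j\ge2}Z_j-b\to0$ in probability, so
\begin{equation}\label{eq:pclt}
p_B(1+zw)\to\Phi(-z)\quad\text{for every real }z .
\end{equation}
Any weak limit of $G$ thus dominates $\mathcal N(0,1)$ stochastically. It has mean zero by the tail bounds, so it equals $\mathcal N(0,1)$.
\end{IEEEproof}

Say that a one-hot section of energy $2v\log B$ has \emph{level} $v$. We describe an allocation by the measure $\nu(dv)$ of the power spent on level $v$, and we put $n(v)=\nu([0,v))$. Then
\begin{gather*}
R=\int\frac{\nu(dv)}{2v}=\frac12\int_0^\infty\frac{n(v)}{v^2}\,dv,\\
\Psi(u)=\int\psi(v/u)\,\nu(dv)=\EE\,n(u\Gamma).
\end{gather*}
For $T\ge1+w/100$ we choose
\begin{equation}\label{eq:alloc}
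\boxed{\,n(v)=\II(v>T)\min\Big\{P,\ v-1-\tfrac{w}{100}e^{-\frac{v-1}{w}}\Big\}\,}
\end{equation}
A uniform $\nu$ corresponds to energies that decay exponentially with the section index, and the atom at $T$ is a flat tail. Up to its small last term, (\ref{eq:alloc}) is therefore a flattened exponential allocation of the kind proposed by Joseph and Barron. Its power is $P$. Using $p_B\le\psi$ and $v\ge1$ for the second inequality,
\begin{equation}\label{eq:allocrate}
R\ge\cR(T)-\frac{0.01}{\log B},\qquad\SER\le\frac{\Psi(u_*)}{2R}.
\end{equation}
To obtain finitely many types, move the mass of $\nu$ upward to a fine grid. This lowers $n$, $\Psi$ and $u_*$, and it changes $R$ by as little as we wish. All the estimates below are preserved.

\begin{lemma}\label{lem:progress}
There is $x_1=x_1(P)$ such that, for large $B$ and every $T\ge1+w/100$, the allocation (\ref{eq:alloc}) has $\Psi(u)<u-1$ for all $u\ge u_1:=1+x_1w$.
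\end{lemma}

\begin{IEEEproof}
This is clear for $u>1+P$. Let $u=1+xw\le1+P$. For all $v\ge0$,
\[
n(v)\le v-1+(1-v)_+-\tfrac{w}{100}e^{-\frac{v-1}w}\,\II(v\ge1+w).
\]
Substitute $v=u\Gamma=1+w(x+uG)$ and use $\EE\Gamma=1$:
\begin{align*}
\frac{\Psi(u)-(u-1)}w\le{}&\EE(-x-uG)_+\\
&-\tfrac1{100}\,\EE\big[e^{-x-uG};\,x+uG\ge1\big].
\end{align*}
By Lemma~\ref{lem:onehot}, the first expectation is $O(e^{-c'x^2})$ with constants depending only on $P$. There is also an absolute $g_0$ with $\PP(|G|\le g_0)\ge\frac12$. So for $x\ge1+(1+P)g_0$ the second expectation is at least $\frac12e^{-x-(1+P)g_0}$. The right side is negative for all large $x$.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{th:main}. By the lemma, $u_*\le u_1$. Suppose that $\lambda_0=T/u_1>1$ and $E(\lambda_0)\log B\ge1$. By convexity $E(\lambda)\ge E(\lambda_0)\frac{\lambda-1}{\lambda_0-1}$ for $\lambda\ge\lambda_0$, and so
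\[
\int_{\lambda_0}^\infty B^{-E(\lambda)}d\lambda\le(\lambda_0-1)B^{-E(\lambda_0)}.
\]
The measure $\nu$ has an atom of mass at most $T-1$ at $T$, and density at most $2$ beyond it. Lemma~\ref{lem:onehot} and (\ref{eq:allocrate}) give
\begin{equation}\label{eq:SERbound}
\SER\le\frac{\Psi(u_1)}{2R}\le\frac{3(T-1)}{R}\,B^{-E(T/u_1)} .
\end{equation}

If $\alpha_B\to\alpha>0$, take a fixed $T$ with $E(T)>\alpha$. Then $\SER\le\epsilon_B$ for large $B$, and $R\ge\cR(T)-o(1)$. Let $E(T)$ decrease to $\alpha$.

If $\alpha_B\to0$, take $T=1+2(1+\kappa)\sqrt{\alpha_B}$. By (\ref{eq:gB}) we have $(T-1)/w\to\infty$, so $E(T/u_1)\log B\sim(1+\kappa)^2g_B$. Then (\ref{eq:SERbound}) gives
\[
\SER/\epsilon_B=O\big(\sqrt{g_B}\,e^{-\kappa g_B}\big)\to0,
\]
while (\ref{eq:allocrate}) gives $C-R\le(1+o(1))(1+\kappa)^2\alpha_B$. Letting $\kappa\to0$ completes the proof of Theorem~\ref{th:main}.

\section{Performance with an outer code}
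\label{sec:outer}

\subsection{Upper bound in Theorem~\ref{th:outer}}

Use (\ref{eq:alloc}) with $B=\lfloor K\rfloor$ and $T=1+0.8w$. The table size is $BR/\log B$, which is at most $K$ for large $K$. For $u=1+xw$ and $z=x-0.8$, Lemma~\ref{lem:onehot} gives
\[
\frac{\Psi(u)}w\le\EE[x+uG;\ x+uG>0.8]\to x\Phi(z)+\varphi(z),
\]
uniformly for $0.8\le x\le x_1$. The mean excess of a normal variable over $z$ decreases with $z$, so for $z\ge0$
\[
\varphi(z)/\Phi(-z)\le z+\sqrt{2/\pi}<x .
\]
The limit above is therefore smaller than $x$. With Lemma~\ref{lem:progress}, this gives $u_*\le T$ for large $B$. By (\ref{eq:area}) and the bound $n(v)/v^2\le(v-1)\II(v>T)$,
\begin{align*}
R-I(u_*)&\le\frac12\int_0^T\frac{\Psi(u)}{u^2}du=\frac12\,\EE\Big[\Gamma\int_0^{T\Gamma}\frac{n(v)}{v^2}dv\Big]\\
&\le\frac{w^2}4\,\EE\big[\Gamma\big((0.8+TG)^2-0.64\big);\,G>0\big]\\
&=\frac{0.8\,\varphi(0)+0.25+o(1)}{\log B}.
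\end{align*}
Since $C-\cR(T)\le(T-1)^2/4$, (\ref{eq:allocrate}) gives $C-R\le0.33/\log B$. The constants add up to $0.58+0.8/\sqrt{2\pi}<0.9$.

\subsection{Lower bound in Theorem~\ref{th:outer}}

Theorem~\ref{th:main} was governed by the corner of the curve (\ref{eq:tunnel}) at $u=1$. Here we use the corner at $u=1+P$, where decoding starts. Take a design of table size at most $K$ and put
\[
\Delta=C-I(u_*),\qquad\Delta'=\Delta+1/K,\qquad\cE=8\log K .
\]
We may assume $\Delta\le1/\log K$. By (\ref{eq:deficit}) we have $C-\cR(u_*)\le\Delta$, so $u_*\to1$ as $K\to\infty$.

Write $u=(1+P)/a^2$ with $1\le a\le1+2/\sqrt\cE$. For $K\ge K_0(P)$ this range has $u\ge u_*$ and $a^2\le2$. A direct computation gives
\[
\frac P{2u}-\cR(u)=k(a):=\frac{a^2-1}2-\log a ,
\]
and $h^2/2\le k(1+h)\le h^2$ for $h\ge0$. By (\ref{eq:deficit}),
\begin{equation}\label{eq:kink}
k(a)\le\frac P{2u}-I(u)\le k(a)+\Delta .
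\end{equation}

\emph{Step 1: removing the points of high energy.} Call a symbol $s$ \emph{heavy} if $|x_\theta(s)|^2>(1+P)\cE$. Let $V_\theta=0$ if $S_\theta$ is heavy, and $V_\theta=X_\theta/\sqrt{1+P}$ otherwise. Put
\[
\rho=\frac P{1+P}-\sum_\theta\mu_\theta\EE|V_\theta|^2\ \ge\ \cE\sum_\theta\mu_\theta\PP(S_\theta\text{ heavy}).
\]
Let $U_\theta$ equal $S_\theta$ if it is heavy, and a dummy value otherwise. The channels $X_\theta+\sqrt uZ$ and $aV_\theta+Z$ carry the same information on $S_\theta$ given $U_\theta$. So their mutual informations differ by at most the entropy of $U_\theta$.

For each heavy symbol, of probability $q$, use $q\log(1/q)\le2q\log K+K^{-2}-q$. For the dummy value use $-(1-q)\log(1-q)\le q$, where $q$ is now the total heavy probability. The $\mu$-weighted sum of the entropies of the $U_\theta$ is then at most $\rho/4+1/K$.

The density of $aV_\theta+Z$ with respect to the law of $Z$ is
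\[
\Lambda_a(z)=\EE\exp\big(a\langle V_\theta,z\rangle-a^2|V_\theta|^2/2\big).
\]
With $\phi(\lambda)=\lambda\log\lambda-\lambda+1\ge0$, define for $a\ge0$
\begin{align*}
D(a)&=\sum_\theta\mu_\theta\,\EE\,\phi(\Lambda_a(Z))\\
&=\sum_\theta\mu_\theta\Big(\frac{a^2}2\EE|V_\theta|^2-I(S_\theta;aV_\theta+Z)\Big).
\end{align*}
This function is nonnegative, and nondecreasing by the I-MMSE relation. We have shown that $D(a)+a^2\rho/2$ differs from $P/(2u)-I(u)$ by at most $\rho/4+1/K$. At $a=1$, (\ref{eq:kink}) gives $\rho\le4\Delta'$. In our range of $a$ it then gives
\begin{equation}\label{eq:Dkink}
k(a)-6\Delta'\le D(a)\le k(a)+\Delta' .
\end{equation}

\emph{Step 2: $D$ cannot leave zero abruptly.} We claim that there is an absolute constant $c_1\ge1$ such that, for $0<h\le1/(4\sqrt\cE)$,
\begin{equation}\label{eq:smooth}
D(1+h)\le\tfrac1{100}D(1+2h)+c_1\big(D(1)+h^3\sqrt\cE\big).
\end{equation}
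Consider the third difference
\[
r=\Lambda_{1+h}-3\Lambda_1+3\Lambda_{1-h}-\Lambda_{1-2h}.
\]
Since $\int|\varphi'''|\le\sqrt6$, we have $\EE|\partial_a^3\Lambda_a(Z)|\le\sqrt6\,\EE|V_\theta|^3$ for all $a$. As $|V_\theta|\le\sqrt\cE$ and $\sum_\theta\mu_\theta\EE|V_\theta|^2\le1$,
\begin{equation}\label{eq:third}
\sum_\theta\mu_\theta\,\EE|r(Z)|\le\sqrt6\,h^3\sqrt\cE .
\end{equation}

We now bound $\phi(\Lambda_{1+h}(z))$ for each $z$. Below, $c_2$ is an absolute constant. Suppose first that $\Lambda_{1+h}\le400$. Let $m(t)=\min\{t^2,1\}$. It satisfies $m(t)\le|t|$, $m(\lambda-1)\le3\phi(\lambda)$ and $m(t_1+\dots+t_j)\le j\sum_im(t_i)$. On $[0,400]$, $\phi(\lambda)$ is at most a constant times $m(\lambda-1)$. The definition of $r$ therefore gives
\[
\phi(\Lambda_{1+h})\le c_2\big(\phi(\Lambda_1)+\phi(\Lambda_{1-h})+\phi(\Lambda_{1-2h})+|r|\big).
\]

Suppose next that $\Lambda_{1+h}>400$. By the Cauchy--Schwarz inequality,
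\[
\Lambda_{1+h}^2\le e^{h^2\cE}\Lambda_1\Lambda_{1+2h}\le2\Lambda_1\Lambda_{1+2h}.
\]
If $\Lambda_{1+2h}\ge100\Lambda_{1+h}$, then $\phi(\Lambda_{1+h})\le\phi(\Lambda_{1+2h})/100$, because $\phi(\lambda)/\lambda$ increases on $[1,\infty)$. Otherwise $\Lambda_1>\Lambda_{1+h}/200>2$, and $\phi(\Lambda_{1+h})\le\phi(200\Lambda_1)\le c_2\phi(\Lambda_1)$.

Add the three bounds, average over $z$ and sum over types. With (\ref{eq:third}) and the monotonicity of $D$, this proves (\ref{eq:smooth}).

\emph{Step 3: conclusion.} Take $h=1/(4c_1\sqrt\cE)$ and insert (\ref{eq:Dkink}) in (\ref{eq:smooth}):
\[
\frac{h^2}2-6\Delta'\le\frac{4h^2+\Delta'}{100}+c_1\Delta'+\frac{h^2}4 .
\]
Thus $\Delta'\ge h^2/(5c_1+35)$, which is an absolute constant divided by $\log K$. Since $\Delta=\Delta'-1/K$, Theorem~\ref{th:outer} follows.

\section{Perspectives}

For independent sections and an i.i.d.\ Gaussian dictionary, the signal design problem of \cite{BK14} has a simple answer at large $B$. One-hot sections with a flattened exponential allocation are optimal to leading order, for every target $\SER$ between $B^{-O(1)}$ and $1/\log B$. The slow approach of these codes to capacity cannot be cured by another allocation or another constellation.

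A faster approach must therefore give up one of our assumptions. It may use a different dictionary, as in spatial coupling \cite{BK17,RHV21}. It may use a prior with exponentially many points and a structured denoiser, as when an outer code takes part in the iterations \cite{LLMP21}. It may also use a decoder other than AMP, about which our theorems say nothing.

Two questions remain within our setting. We have not determined whether $\Delta^*(K)\log K$ converges, nor whether one-hot sections give the best constant in Theorem~\ref{th:outer}. The optimal constellation at a fixed small $B$ is also unknown.

\end{document}
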